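\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf P}
\newcommand{\bK}{\mathbf K}
\newcommand{\bC}{\mathbf C}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\title[Limits of likelihood approximation by CTMC]{Limits of Likelihood Approximation for Reflected Diffusions by Continuous Time Markov Chain}
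\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Diffusion, CTMC, likelihood, embedding problem, order barrier, stochastic resetting}
\subjclass[2020]{60J27, 60J60, 62M05, 65C40}

\begin{document}

\begin{abstract}
We ask how closely a time-homogeneous continuous time Markov chain (CTMC) with $m$ states can match the transitions of a binned diffusion at one fixed sampling interval. We consider smooth, uniformly elliptic, reversible diffusions reflected in a bounded convex domain of $\mathbb R^d$, whose generator has simple spectrum. The last condition is automatic for $d=1$. For large $m$ and bins of diameter $O(m^{-1/d})$, every rate matrix has Kullback--Leibler error at least $cm^{-4/d}$, even if it is dense, irreversible and tuned to the sampling interval. The order is attained for scalar diffusions and their products. For a scalar diffusion with equal bins we then add resetting to equilibrium at rate $\eta\le1$. The lower bound persists for $\eta=O(m^{-2})$, but an explicit chain has error at most $Cm^2\exp(-c(\eta m^2)^{2/5})$. Brownian motion shows that the exponent is optimal: for fixed $\eta>0$ its smallest error is $\exp(-\Theta(m^{4/5}))$.
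\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Diffusions are the standard continuous time models for prices, interest rates and exchange rates. Their transition densities are rarely explicit, so likelihood inference usually rests on an approximation, such as a time discretization or the Hermite expansion of \cite{AS02}. Another route is to discretize space and keep time continuous. The resulting continuous time Markov chains (CTMC) are well established in option pricing and simulation (\cite{MP13,BV18}). Kirkby, Nguyen, Nguyen and Nguyen \cite{KNNN21} use them for estimation. They assign observations taken $\Delta$ apart to $m$ bins, count the transitions, and evaluate the likelihood of the counts under $\exp(\Delta\bQ)$, where $\bQ$ is a tridiagonal discretization of the generator. Their convergence theorem rests on a transition density estimate of order $m^{-2}$ from \cite{LZ18}, and they propose higher dimensions as a topic for further work.

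This likelihood sees $\bQ$ only through one matrix exponential. One is therefore free to use all $m(m-1)$ rates, to give up reversibility, to let the rates depend on $\Delta$, and to take a matrix that bears no resemblance to the generator. In this paper we determine the order of accuracy that this freedom allows. Let $\cK$ be the log-likelihood that the chain loses per observation against the exact binned transition matrix.

Our first result is a lower bound. Take a smooth, uniformly elliptic, reversible reflected diffusion with simple spectrum (Assumptions \ref{asp:smooth} and \ref{asp:simple}), and bins of any shape with diameter $O(m^{-1/d})$. Then for large $m$ \emph{every} rate matrix has $\cK\ge cm^{-4/d}$, and its transition density has uniform error at least $cm^{-2/d}$. So in dimension one the second order used in \cite{KNNN21} cannot be improved by any choice of rates, and in dimension $d$ a density error $\eps$ requires at least $c\eps^{-d/2}$ such bins.

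Our second result shows that a very small perturbation removes this barrier. Let a scalar diffusion, observed on equal bins, restart from its stationary law at rate $\eta\le1$. The barrier remains for $\eta=O(m^{-2})$, but for $\eta=m^{-2}(\ln m)^3$ we construct a chain whose error decays faster than any power of $m$. For fixed $\eta>0$ the error is at most $\exp(-cm^{4/5})$ for large $m$, and for Brownian motion no chain improves the exponent $4/5$. In statistical terms, resetting amounts to adding pseudo-counts to the transition table.

Earlier sharpness results mostly concern a given scheme. Sharp rates for specific chains are obtained in \cite{MVJ14} for L\'evy processes and in \cite{LZ18,ZL19} for diffusions. Limitations that nonnegative coefficients impose on the consistency of a scheme go back to \cite{God59}; see also \cite{Rei16}. These constrain the scheme itself, and do not bound the error of a single exponential. The closest work known to us is that of Aznagulov \cite{Azn26}. He proves lower bounds of order $m^{-2}$, with sharp constants, for the variance deficit of \emph{reversible} chains that reproduce two modes of the Wright--Fisher diffusion. He also treats modes that are reproduced up to generator residuals. As in his proof, we compare a fourth moment of the jumps with the gaps between states. Our hypothesis, however, concerns only one lag, our chain need not be reversible, and the coefficients and dimension are general. We must also account for the effect of binning, which has the same order as the bound we seek.

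The lower bound is also a quantitative result on the embedding problem (\cite{Kin62,Dav10}): it bounds the distance from a binned transition matrix to the set of all embeddable matrices. It is distinct from the known fact that a binned diffusion is not Markov (\cite{DG21}), since a discrete time chain matches the one-step transitions exactly.

Section \ref{sect:problem} sets out the model and the error criteria. Section \ref{sect:bd} gives a birth--death chain that attains second order. The lower bound is proved in Section \ref{sect:lower}, and resetting is treated in Section \ref{sect:reset}. Section \ref{sect:conclusion} lists what remains open.

\section{Problem formulation}\label{sect:problem}

Let $D\subset\mathbb R^d$ be a bounded convex domain. Consider the diffusion $X_t$ in $\bar D$ with conormal reflection and generator
\[
\cL f=\frac1{2\rho}\nabla\cdot(\rho\,a\nabla f),
\]
where $\rho$ is the stationary probability density. For $d=1$ this is the reflected solution of $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$, with $a=\sigma^2$ and $\rho$ the normalized speed density.

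\begin{asp}\label{asp:smooth}
The coefficients $a$ and $\rho$ are $C^\infty$ on $\bar D$, where $a$ is symmetric positive definite and $\rho>0$. Either $D$ has smooth boundary (an interval if $d=1$), or $D$ is a box and the coordinates of $X_t$ are independent scalar diffusions.
\end{asp}

Let $\phi_0=1,\phi_1,\dots$ be a real orthonormal basis of $L^2(\rho)$ with $\cL\phi_k=-\lambda_k\phi_k$ and $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$.

\begin{asp}\label{asp:simple}
The eigenvalues $\lambda_k$ are simple.
\end{asp}

This always holds for $d=1$. For independent coordinates it holds after the $d$ generators are multiplied by almost any positive constants, because each coincidence confines the constants to a hyperplane.

Fix $\Delta>0$ and put $\gamma_k=e^{-\lambda_k\Delta}$. If $p(\Delta,x,y)$ is the transition density from $x$ to $y$, then
\[
\kappa(x,y):=p(\Delta,x,y)/\rho(y)=\sum_k\gamma_k\phi_k(x)\phi_k(y).
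\]
We use the standard facts
\begin{equation}\label{eq:standard}
\lambda_k\asymp k^{2/d},\qquad \|f\|_{H^s(D)}\le C_s\|(1-\cL)^{s/2}f\|_{L^2(\rho)},\qquad 0<\kappa_-\le\kappa\le\kappa_+<\infty.
\end{equation}
The second holds for $s\ge0$ and $f$ in the domain of $(1-\cL)^{s/2}$. In particular, each $C^r$ norm of $\phi_k$ grows at most polynomially in $k$.

Partition $D$ into measurable bins $C_1,\dots,C_m$ of positive volume. Let $w_i=\int_{C_i}\rho$, and let $\bP_{ij}=\mathbb P(X_\Delta\in C_j\mid X_0\in C_i)$ under stationarity. A \emph{rate matrix} $\bQ$ is any $m\times m$ matrix with nonnegative off-diagonal entries and zero row sums, and we write $\bT=\exp(\Delta\bQ)$. Given the transition counts $\bC_{ij}$ of a sample of size $N$, the CTMC log-likelihood is $\sum_{i,j}\bC_{ij}\ln\bT_{ij}$. By the ergodic theorem $\bC_{ij}/N\to w_i\bP_{ij}$. The long-run loss per observation, relative to the best stochastic matrix, is therefore
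\[
\cK(\bQ)=\sum_{i,j}w_i\bP_{ij}\ln\frac{\bP_{ij}}{\bT_{ij}} .
\]

To treat bins and point values of the density together, we call a \emph{grid} a family of weights $w_i>0$ and probability measures $\beta_i$ on $\bar D$, for $1\le i\le m$. Let $x_i$ be the mean of $\beta_i$, and put
\[
h=m^{-1/d},\qquad Rf(i)=\int f\,d\beta_i,\qquad
\cA(G)=\sum_iw_i\iint G\,d\beta_i\,d\beta_i-\int_DG(x,x)\rho(x)dx .
\]
The grid is \emph{$A$-regular} if:
\begin{itemize}
\item[(G1)] the support of each $\beta_i$ has diameter at most $Ah$;
\item[(G2)] $\sum_{i:\,|x_i-x|\le h}w_i\le Ah^d$ for every $x$;
\item[(G3)] for every $G\in C^3(\bar D\times\bar D)$,
\[
|\cA(G)|\le Ah^2\int_D\max_{|\alpha|\le2}|(\partial^\alpha G)(x,x)|\,dx+Ah^3\|G\|_{C^3}.
\]
\end{itemize}
Bins of diameter $O(h)$ give two regular grids. In the \emph{binned grid}, $w_i=\int_{C_i}\rho$ and $\beta_i$ is $\rho$ conditioned on $C_i$. In the \emph{point grid}, $\beta_i$ is the unit mass at the centroid $x_i$ of $C_i$, and $w_i=|C_i|\rho(x_i)$. In both cases (G1) and (G2) are immediate. Condition (G3) follows from Taylor's formula at $(x_i,x_i)$, since the linear terms integrate to zero.

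Finally, let the process jump to an independent draw from $\rho$ at rate $\eta\ge0$. This replaces $\kappa$ by $\kappa^\eta=e^{-\eta\Delta}\kappa+1-e^{-\eta\Delta}$, which again lies in $[\kappa_-,\kappa_+]$. For any grid define
\[
\kappa^\eta_{ij}=\iint\kappa^\eta\,d\beta_i\,d\beta_j,\qquad \bP^\eta_{ij}=\kappa^\eta_{ij}w_j,\qquad
\cH_\eta(\bQ)^2=\sum_{i,j}w_i\Big(\sqrt{\bT_{ij}}-\sqrt{\bP^\eta_{ij}}\Big)^2 .
\]
For the binned grid $\bP^0=\bP$, and $\cK_\eta$ denotes $\cK$ with $\bP^\eta$ in place of $\bP$. The usual comparisons between divergences give
\begin{equation}\label{eq:div}
\cH_\eta(\bQ)^2\le\cK_\eta(\bQ)\le\sum_{i,j}w_iw_j\frac{(\bT_{ij}/w_j-\kappa^\eta_{ij})^2}{\bT_{ij}/w_j}.
\end{equation}
Constants $c,C>0$ never depend on $m$ or $\bQ$. We regard $w$ as a row vector, and $\|\cdot\|_p$ is the norm of $L^p(w)$.

\section{A birth--death approximation}\label{sect:bd}

Second order accuracy of birth--death chains is well known (\cite{LZ18,ZL19}). We need it for binned transitions, and we need the particular chain again in Section \ref{sect:reset}, so we include a proof.

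Let $d=1$ and $C_i=(b_{i-1},b_i]$. Let $d\mathfrak s=2\,dx/(\rho a)$ be the scale measure, and put $\vartheta_i(x)=w_i^{-1}\int_{b_{i-1}}^x\rho$ on $C_i$. For $1\le i<m$ let $H_i$ be the hat function equal to $\vartheta_i$ on $C_i$, to $1-\vartheta_{i+1}$ on $C_{i+1}$, and to zero elsewhere. Define a tridiagonal rate matrix by
\begin{equation}\label{eq:Q0}
r_i=\int H_i\,d\mathfrak s,\qquad \bQ^0_{i,i+1}=\frac1{w_ir_i},\qquad \bQ^0_{i+1,i}=\frac1{w_{i+1}r_i}.
\end{equation}

\begin{prop}\label{prop:upper}
Let $d=1$, let Assumption \ref{asp:smooth} hold, and let the bins be intervals with lengths in $[h/A,Ah]$. Then $\cK(\bQ^0)\le Cm^{-4}$ for large $m$.
\end{prop}

\begin{proof}
Identify vectors with step functions, and let $\Pi$ be the orthogonal projection of $L^2(\rho)$ onto them. We work on functions of mean zero. Put $G=(-\cL)^{-1}$ and $G_m=(-\bQ^0)^{-1}\Pi$. For a step function $f$ let $V(x)=\int_{b_0}^xf\rho$. Solving the two Poisson equations gives
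\[
\langle f,Gf\rangle=\int V^2d\mathfrak s,\qquad \langle f,G_mf\rangle=\sum_ir_iV(b_i)^2 .
\]
On $C_i$ we have $V=(1-\vartheta_i)V(b_{i-1})+\vartheta_iV(b_i)$. The second form therefore exceeds the first by $\sum_iw_i^2f_i^2\int_{C_i}\vartheta_i(1-\vartheta_i)\,d\mathfrak s$. This identity and the Poincar\'e inequality on each bin give, respectively,
\begin{equation}\label{eq:green}
\|G_m-\Pi G\Pi\|_\op\le Ch^2,\qquad \|G-G^{1/2}\Pi G^{1/2}\|_\op\le Ch^2 .
\end{equation}
All four operators are nonnegative and have bounded Hilbert--Schmidt norms.

Let $Y,Y'$ be two such operators, and let $g$ be smooth with $g(0)=0$. Fourier inversion gives $\|g(Y)-g(Y')\|_\op\le C\|Y-Y'\|_\op$, and $g(Y)$, $g(Y')$ have bounded Hilbert--Schmidt norms. Hence $\|g^2(Y)-g^2(Y')\|_\HS\le C\|Y-Y'\|_\op$. Both $f_0(u)=e^{-\Delta/u}$ and $f_1(u)=f_0(u)/u$, extended by zero to $u\le0$, are squares of such functions. With $B=\Pi G^{1/2}$ we have
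\[
\bT=f_0(G_m),\qquad f_0(\Pi G\Pi)=Bf_1(B^*B)B^*,\qquad Bf_1(G)B^*=\bP .
\]
So \eqref{eq:green} yields $\sum_{i,j}w_iw_j(\bT_{ij}/w_j-\kappa^0_{ij})^2=\|\bT-\bP\|_\HS^2\le Ch^4$. In particular $\bT_{ij}/w_j\ge\kappa_--Ch$, and \eqref{eq:div} finishes the proof.
\end{proof}

\begin{remark}\label{rem:product}(Independent coordinates)
For $d$ independent coordinates with $m^{1/d}$ such bins each, run the chains \eqref{eq:Q0} independently. The divergences add, so $\cK\le Cm^{-4/d}$.
\end{remark}

\section{Lower bound for arbitrary rate matrices}\label{sect:lower}

\begin{thm}\label{thm:main}
Let Assumptions \ref{asp:smooth} and \ref{asp:simple} hold, and fix $\Delta,A>0$. There are $c>0$ and $m_0$ such that, for every $A$-regular grid with $m\ge m_0$ states, every $0\le\eta\le Ah^2$ and every rate matrix $\bQ$,
\[
\cH_\eta(\bQ)\ge c\,m^{-2/d}.
\]
\end{thm}

Applying the theorem to the binned grid and to the point grid gives the following.

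\begin{cor}\label{cor:main}
Let Assumptions \ref{asp:smooth} and \ref{asp:simple} hold, and let the bins have diameter at most $Am^{-1/d}$ and centroids $x_i$. For large $m$, every rate matrix satisfies
\[
\cK(\bQ)\ge cm^{-4/d},\qquad \max_{i,j}\Big|\frac{\bT_{ij}}{|C_j|}-p(\Delta,x_i,x_j)\Big|\ge cm^{-2/d}.
\]
If, in addition, the diffusion and the bins are as in Proposition \ref{prop:upper} or Remark \ref{rem:product}, then $\inf_\bQ\cK(\bQ)\asymp m^{-4/d}$.
\end{cor}

\begin{remark}(Time-inhomogeneous chains)
Homogeneity in time cannot be dropped. For $d=1$ and interval bins, $\bP$ is nonsingular because all $\gamma_k>0$, and its minors are nonnegative by \cite{KM59}. By \cite{FS79}, every stochastic matrix with these two properties is a transition matrix of a time-inhomogeneous birth--death chain. Such a chain has zero error.
\end{remark}

\begin{remark}(Mesh condition)
Some restriction on the bins is also needed. With two bins, $\bP$ has positive determinant and is embeddable (\cite{Kin62}). Splitting off $m-2$ bins of negligible mass keeps $\cH_0$ arbitrarily small.
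\end{remark}

We prove Theorem \ref{thm:main} by contradiction. For the rest of this section, take a sequence of $A$-regular grids, resetting rates $\eta\le Ah^2$ and rate matrices, with $m\to\infty$ and
\[
\eps:=\max\{\cH_\eta(\bQ),h^3\}=o(h^2).
\]
All limits are along this sequence. We will show that the increments of the chain obey the fourth moment bound of a diffusion even over times that are small multiples of $h^2$. The chain then makes almost no jumps of size comparable to $h$, which is impossible with only $m$ states.

\subsection{Reduction to a Stationary Chain}

The hypothesis says nothing about rows of very small weight, and the chain might spend the time between observations in those states. The first lemma excludes this. Its continuity argument is in the spirit of \cite{BF68}. For row vectors, $\|\cdot\|$ is the $\ell^1$ norm.

\begin{lem}\label{lem:stat}
There are stochastic matrices $\bK,\bK^*$, a probability vector $\nu$, and a stationary CTMC $Y_t$ on $\{1,\dots,m\}$ with marginal $\bar\nu$, semigroup $S_t$ and time-reversed semigroup $S_t^*$, such that:
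\begin{itemize}
\item[(a)] $\nu_i\asymp w_i$, $\|\nu-w\|\to0$ and $\|\bar\nu-\nu\|\le C\eps^2$;
\item[(b)] $\bK_{ij}\asymp w_j$, and $\|\bK-\bP^\eta\|_\op\le C\eps$ on $L^2(w)$;
\item[(c)] $\|S_\Delta f-\bK f\|_1\le C\eps^2\|f\|_\infty$ for all $f$.
\end{itemize}
Statements (b) and (c) also hold with $\bK^*,S^*_\Delta$ in place of $\bK,S_\Delta$.
\end{lem}

\begin{proof}
\emph{Truncation.} Let $t_{ij}=\bT_{ij}/w_j$, and let $\hat t_{ij}$ be the nearest point of $[\kappa_-/4,4\kappa_+]$. Both $|t_{ij}-\hat t_{ij}|$ and $(\hat t_{ij}-\kappa_{ij}^\eta)^2$ are at most $C(t_{ij}^{1/2}-(\kappa^\eta_{ij})^{1/2})^2$. Since $\|w\|\to1$ by (G3), the sums $z_i=\sum_j\hat t_{ij}w_j$ satisfy $z_i\asymp1$. They also satisfy $\sum_iw_i|z_i-1|\le C\eps^2$. Therefore $\bK_{ij}=\hat t_{ij}w_j/z_i$ is stochastic, and
\begin{equation}\label{eq:trunc}
\sum_{i,j}w_i|\bT_{ij}-\bK_{ij}|\le C\eps^2,\qquad \sum_{i,j}w_iw_j(\bK_{ij}/w_j-\kappa^\eta_{ij})^2\le C\eps^2 .
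\end{equation}
This gives (b). Let $\nu$ be the stationary law of $\bK$, so that $\nu_i\asymp w_i$. Doeblin's contraction gives, for row vectors $\alpha\ge0$,
\begin{equation}\label{eq:doeblin}
\big\|\alpha-\|\alpha\|\nu\big\|\le C\|\alpha\bK-\alpha\| .
\end{equation}

Let $\bK^\dagger$ be the adjoint of $\bK$ in $L^2(w)$. As $\bP^\eta$ is self-adjoint, $\|\bK^\dagger\1-\1\|_2=\|(\bK^\dagger-\bK)\1\|_2\le C\eps$. Apply \eqref{eq:doeblin} to $\alpha=w$. It shows that $g_i=\|w\|\nu_i/w_i$ satisfies $\|g-\1\|_1\le C\eps$. The identity $g-\1=\bK^\dagger(g-\1)+\bK^\dagger\1-\1$ improves this to $\|g-\1\|_2\le C\eps$. Put $\bK^*_{ji}=\nu_i\bK_{ij}/\nu_j$. Then $\bK^*_{ji}/w_i=(\bK_{ij}/w_j)g_i/g_j$, so (b) holds for $\bK^*$.

\emph{Intermediate times.} Write $\alpha\approx\alpha'$ if $\|\alpha-\alpha'\|\le C\eps^2$. By \eqref{eq:trunc} we have $\nu\bT\approx\nu$, and with \eqref{eq:doeblin},
\begin{equation}\label{eq:unique}
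0\le\alpha\le2\nu\ \text{ and }\ \alpha\bT\approx\alpha\quad\Longrightarrow\quad\alpha\approx\|\alpha\|\nu .
\end{equation}
Let $\nu^s=\nu e^{s\bQ}$ for $0\le s\le\Delta$. Since $e^{s\bQ}$ commutes with $\bT$, we have $\nu^s\bT\approx\nu^s$.

Suppose that $\|\nu^s-\nu\|\le1$, so that $\alpha=\nu\wedge\nu^s$ has mass at least $1/2$. We have $\alpha\bT\le(\nu\bT)\wedge(\nu^s\bT)\approx\alpha$, and $\alpha\bT$ has the same mass as $\alpha$. Hence $\alpha\bT\approx\alpha$, and $\alpha\approx\|\alpha\|\nu$ by \eqref{eq:unique}. It follows that
\[
\|\alpha\|\nu^{\Delta-s}\approx\alpha e^{(\Delta-s)\bQ}\le\nu\bT\approx\nu ,
\]
so $\nu^{\Delta-s}\approx\nu^{\Delta-s}\wedge2\nu$. A second use of \eqref{eq:unique} gives $\nu^{\Delta-s}\approx\nu$. Multiplying by $e^{s\bQ}$ gives $\nu^s\approx\nu\bT\approx\nu$.

Thus the continuous function $s\mapsto\|\nu^s-\nu\|$ starts at zero and takes no value in $(C\eps^2,1]$. For large $m$ we conclude that $\nu^s\approx\nu$ for all $s\le\Delta$.

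\emph{Exact stationarity.} Put $\bar\nu=\Delta^{-1}\int_0^\Delta\nu^sds$. Its entries are positive and $\bar\nu\approx\nu$, which completes (a). The vector $\zeta=\bar\nu\bQ=(\nu\bT-\nu)/\Delta$ has sum zero, and $\zeta\approx0$. If $\zeta\ne0$, add to $\bQ$ a jump from $i$ to $j$ at rate $\zeta_i^+\zeta_j^-/(\bar\nu_i\|\zeta^+\|)$. Then $\bar\nu$ is stationary for the new chain, which we call $Y$.

The expected number of added jumps in $[0,\Delta]$ is $\Delta\|\zeta^+\|\le C\eps^2$. Coupling the two chains until the first added jump and using \eqref{eq:trunc}, we obtain
\[
\sum_{i,j}|\bar\nu_iS_\Delta(i,j)-\nu_i\bK_{ij}|\le C\eps^2 .
\]
With (a), this gives (c) in both directions of time.
\end{proof}

\subsection{Slow Modes at Intermediate Times}

Put $A_{kl}=\cA(\phi_k\otimes\phi_l)=\sum_iw_iR\phi_k(i)R\phi_l(i)-\delta_{kl}$. By (G3), $|A_{kl}|\le Ch^2\|\phi_k\|_{C^3}\|\phi_l\|_{C^3}$. The leading effect of the grid on $\phi_l$ is the correction
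\begin{equation}\label{eq:ul}
u_l=\sum_{k\ne l}\frac{\gamma_kA_{kl}}{\gamma_l-\gamma_k}\,\phi_k .
\end{equation}
For fixed $l$, the coefficients of $h^{-2}u_l$ are bounded by a fixed sequence that decays faster than any power of $k$. In particular $\|u_l\|_{C^3}=O(h^2)$.

\begin{lem}\label{lem:modes}
For each fixed $l$ there are a real vector $\psi_l$ with $\|\psi_l\|_\infty\le C$ and a real number $\tilde\lambda_l$ such that
\begin{gather*}
\|\psi_l-R(\phi_l+u_l)\|_{L^2(\bar\nu)}\le C\eps,\qquad
\tilde\lambda_l=\lambda_l+\eta1_{\{l\ge1\}}-A_{ll}/\Delta+O(\eps),\\
\sup_{0\le t\le\Delta}\|S_t\psi_l-e^{-\tilde\lambda_lt}\psi_l\|_{L^1(\bar\nu)}\le C\eps^2 .
\end{gather*}
The same statement holds for $S_t^*$.
\end{lem}

\begin{proof}
Let $\gamma_0^\eta=1$ and $\gamma_k^\eta=e^{-\eta\Delta}\gamma_k$ for $k\ge1$. Then $\bP^\eta=\sum_k\gamma_k^\eta R\phi_k\otimes R\phi_k$ on $L^2(w)$. Its nonzero eigenvalues are those of the matrix with entries $(\gamma_j^\eta\gamma_k^\eta)^{1/2}(\delta_{jk}+A_{jk})$, which is within $O(h^2)$ of $\mathrm{diag}(\gamma_k)$ in Hilbert--Schmidt norm.

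By Assumption \ref{asp:simple} and Lemma \ref{lem:stat}(b), the resolvent of $\bK$ is therefore uniformly bounded on a small fixed circle about $\gamma_l$. The circle encloses exactly one eigenvalue $\tilde\gamma=e^{-\tilde\lambda_l\Delta}$, which is algebraically simple and hence real. Let $E$ be its Riesz projection. The maximum principle, applied to $(\bK-z)^{-1}(I-E)$, gives
\begin{equation}\label{eq:riesz}
\|E\|_\op\le C,\qquad \|f-Ef\|_2\le C\|(\bK-z)f\|_2\quad\text{for $z$ inside the circle.}
\end{equation}

Let $v=R(\phi_l+u_l)$ and $\gamma'=\gamma_l^\eta(1+A_{ll})$. Substituting \eqref{eq:ul} gives $\bP^\eta v=\gamma'v+O(h^4)$, so $\|(\bK-\gamma')v\|_2\le C\eps$. Put $\psi=\psi_l=Ev$. By \eqref{eq:riesz}, $\|\psi-v\|_2\le C\eps$, so $\|\psi\|_2\to1$. Since $(\tilde\gamma-\gamma')\psi=E(\bK-\gamma')v$, also $|\tilde\gamma-\gamma'|\le C\eps$. The vector $\psi=\bK\psi/\tilde\gamma$ is uniformly bounded, and hence $\|\psi\|_1\ge c$. With Lemma \ref{lem:stat}(a), this proves the first two estimates.

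For the third, apply \eqref{eq:riesz} to $\bK f/\tilde\gamma=f+(\bK-\tilde\gamma)f/\tilde\gamma$. Since $\bK$ is bounded from $L^1(w)$ to $L^2(w)$, we get
\begin{equation}\label{eq:rieszL1}
\|f-Ef\|_1\le C\|(\bK-\tilde\gamma)f\|_1 .
\end{equation}
For uniformly bounded functions, write $f\approx g$ if $\|f-g\|_1\le C\eps^2$. By Lemma \ref{lem:stat}(a) we may equally use $L^1(\bar\nu)$, so $S_t$ preserves this relation. Lemma \ref{lem:stat}(c) gives
\[
\bK S_t\psi\approx S_\Delta S_t\psi=S_tS_\Delta\psi\approx\tilde\gamma S_t\psi .
\]
By \eqref{eq:rieszL1}, for $t\le2\Delta$ we have $S_t\psi\approx ES_t\psi=b(t)e^{-\tilde\lambda_lt}\psi$, where $b$ is real, continuous and uniformly bounded. Moreover
\[
b(0)=1,\qquad b(\Delta)=1+O(\eps^2),\qquad b(s+t)=b(s)b(t)+O(\eps^2)\quad(s,t\le\Delta).
\]
Taking $s+t=\Delta$ and using continuity shows that $b\ge c$ on $[0,\Delta]$. We finish with the doubling argument of \cite{Hye41}. For $t\le\Delta$ we have $b(t)^2=b(t')+O(\eps^2)$, where $t'\in[0,\Delta]$ is $2t$ or $2t-\Delta$. Hence $2\max|\ln b|\le\max|\ln b|+C\eps^2$, with maxima over $[0,\Delta]$, and so $b=1+O(\eps^2)$. The proof for $S_t^*$ uses $\bK^*$.
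\end{proof}

\subsection{Test Functions}

Lemma \ref{lem:modes} controls only finitely many modes at a time, so our test functions must be built from finitely many. Fix a closed ball $B\subset D$ and a nonzero smooth function $0\le\chi\le1$ supported in its interior. Call a function on $B\times\bar D$ \emph{finite} if it has the form $\sum_{l\le n}g_l(x)\phi_l(y)$ with smooth $g_l$. Put $U(z)=\sum_{q=1}^dz_q^4$. Call a finite function $W$ \emph{quartic} if
\[
W\ge0\qquad\text{and}\qquad W(x,y)=U(y-x)+O(|y-x|^5).
\]
For $F(x,y)=\chi(x)W(x,y)=\sum_{k,l}F_{kl}\phi_k(x)\phi_l(y)$ define
\[
\Lambda(F)=\eta F_{00}+\sum_{k,l}\Psi(\lambda_k-\lambda_l)F_{kl}A_{kl},\qquad \Psi(u)=\frac u{e^{\Delta u}-1},\quad\Psi(0)=\frac1\Delta .
\]
This quantity will measure the contribution of binning and resetting to the fourth moment. It is of order $h^2$, so it could a priori cancel the error of the chain. Part (c) below rules that out.

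\begin{lem}\label{lem:test}
\begin{itemize}
\item[(a)] Every smooth function on $B\times\bar D$ equals a finite function up to $O(|y-x|^5)$.
\item[(b)] There is a quartic $W_*$ with $W_*(x,y)\ge c|y-x|^4$.
\item[(c)] For every $\theta>0$ there is a quartic $W$ with $\limsup h^{-2}|\Lambda(\chi W)|\le\theta$.
\end{itemize}
\end{lem}

\begin{proof}
Call a smooth $W$ \emph{flat} if it is constant for $y$ outside some compact subset of $D$. Then $W(x,\cdot)$ and its $x$-derivatives lie in the domain of every power of $\cL$. By \eqref{eq:standard}, the partial sums of its expansion in the $\phi_l(y)$ converge in $C^\infty(B\times\bar D)$.

Take $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ near $B$. Consider sufficiently long partial sums of the flat functions $\zeta(y)(y-x)^\alpha/\alpha!$, for $|\alpha|\le4$. The matrix of their $y$-derivatives of order at most four at $y=x$ is close to the identity, uniformly on $B$. Inverting it gives finite functions $e_\alpha$ with $\partial_y^{\alpha'}e_\alpha(x,x)=\delta_{\alpha\alpha'}$ for $|\alpha'|\le4$. This proves (a).

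Correcting the partial sums of a flat $W$ by combinations of the $e_\alpha$, we obtain finite functions $W_n$ with
\begin{equation}\label{eq:approx}
W_n\to W\ \text{ in }C^\infty(B\times\bar D),\qquad \sup_{x\ne y}\frac{|W_n-W|(x,y)}{|y-x|^5}\to0 .
\end{equation}
The choice $W=\zeta(y)U(y-x)+1-\zeta(y)$ proves (b).

For (c), put $\|G\|_{(s)}^2=\sum_{k,l}(1+\lambda_k+\lambda_l)^sG_{kl}^2$. By \eqref{eq:standard} in each variable and interpolation, this dominates the norm of $H^s(D\times D)$. Take $s=(d+5)/2$. Since $s-2>d/2$, the trace theorem bounds the integral in (G3) by $C\|G\|_{(s)}$. Apply (G3) to the smooth function $G$ with coefficients $\Psi(\lambda_k-\lambda_l)F_{kl}$. As $|\Psi(u)|\le\Delta^{-1}+|u|$, we get
\begin{equation}\label{eq:Lambda}
\limsup h^{-2}|\Lambda(F)|\le C\big(\|F\|_{(s)}+\|(\cL_x-\cL_y)F\|_{(s)}\big),
\end{equation}
with $C$ independent of $F$.

Let $\omega\ge0$ be smooth, supported in the unit ball, and equal to one near the origin. Put $z=y-x$ and $W^\delta=U(z)\omega(z/\delta)$, which is flat for small $\delta$. In the variables $(x,z)$, the operator $\cL_x-\cL_y$ equals
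\[
\tfrac12\big(a(x)-a(x+z)\big):\nabla_z^2
\]
plus terms with at most one $z$-derivative. So both $\chi W^\delta$ and $(\cL_x-\cL_y)(\chi W^\delta)$ have derivatives of order $j$ bounded by $C_j\delta^{3-j}$. They are supported in a compact subset of $D\times D$ of volume $O(\delta^d)$. Their norms $\|\cdot\|_{(j)}$ are thus $O(\delta^{3+d/2-j})$ for even $j$, and by H\"older's inequality for all real $j\ge0$.

For $F=\chi W^\delta$, the right side of \eqref{eq:Lambda} is therefore $O(\delta^{1/2})$. Fix $\delta$ so that it is below $\theta/2$. Let $W_n$ approximate $W^\delta$ as in \eqref{eq:approx}. Then $|W_n-W^\delta|\le\delta_nW_*$ with $\delta_n\to0$, so $W_n'=(W_n+\delta_nW_*)/(1+\delta_n)$ is quartic. The functions $\chi W_n'$ and $\chi W^\delta$ lie in the domain of every power of $\cL_x+\cL_y$. Hence the $C^\infty$ convergence $\chi W_n'\to\chi W^\delta$ implies convergence in every norm $\|\cdot\|_{(j)}$. By \eqref{eq:Lambda}, $W=W_n'$ satisfies (c) for large $n$.
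\end{proof}

\subsection{Moments of Short Increments}

Fix $\tau>0$ and put $t=\tau h^2$. Error terms in this subsection may depend on $\tau$. Write $\xi_t=x_{Y_t}$ and $Z=\xi_t-\xi_0$. Let $v_q(i)$, $v_q^{(3)}(i)$ and $v^{(4)}_q(i)$ be the second, third and fourth central moments of the $q$th coordinate under $\beta_i$. By (G1) they are $O(h^2)$, $O(h^3)$ and $O(h^4)$. Put
\[
\bar W(i,j)=\int W(x_i,y)\,\beta_j(dy).
\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\bar\nu)$, and identify a function $g$ on $\bar D$ with the vector $(g(x_i))_i$. By (G1), (G3) and Lemma \ref{lem:stat}(a), the law of $\xi_0$ converges weakly to $\rho$.

\begin{lem}\label{lem:local}
For every smooth $W$ on $B\times\bar D$, on the event $\{\xi_0\in B\}$,
\begin{equation}\label{eq:local}
\E[\bar W(Y_0,Y_t)\mid Y_0]=\bar W(Y_0,Y_0)+t\,\cL_yW(\xi_0,\xi_0)+o(h^2),
\end{equation}
with the error measured in $L^2$. In the same sense,
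\begin{equation}\label{eq:moments}
\E[Z\mid Y_0]=O(h^2),\qquad \E[Z_q^2+v_q(Y_t)\mid Y_0]=v_q(Y_0)+ta_{qq}(\xi_0)+o(h^2).
\end{equation}
These statements also hold with $Y_0$ and $Y_t$ exchanged. Finally, if $\Omega=\{\xi_0\in B\text{ or }\xi_t\in B\}$, then
\begin{equation}\label{eq:third}
\E[|Z|^2;\Omega]=O(h^2),\qquad\E[|Z|^3;\Omega]=o(h^2).
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem:modes}, $(S_t-I)R\phi_k\to0$ in $L^2(\bar\nu)$ for each $k$. Dominated convergence in \eqref{eq:ul} then gives $(S_t-I)Ru_l=o(h^2)$. A bounded function with $L^1$ norm $O(\eps^2)$ has $L^2$ norm $O(\eps)$, so Lemma \ref{lem:modes} now yields
\begin{equation}\label{eq:star}
(S_t-I)R\phi_l=-t\lambda_lR\phi_l+o(h^2)\quad\text{in }L^2(\bar\nu).
\end{equation}
This proves \eqref{eq:local} for finite $W$. For $W_*$, the right side of \eqref{eq:local} is $o(h^2)$. By Lemma \ref{lem:test}(a) and (b), a general $W$ differs from a finite function by a term that is $O(|y-x|^5)$ and bounded by $CW_*$. Hence \eqref{eq:local} holds in general.

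The choices $W=y_q-x_q$ and $W=(y_q-x_q)^2$ give \eqref{eq:moments}. The choice $W=|y-x|^4$ and Jensen's inequality give $\E[|Z|^4;\xi_0\in B]=o(h^2)$. The same arguments apply to $S_t^*$, and \eqref{eq:third} follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{prop:fourth}
For every $\tau>0$ we have $M:=\E[\chi(\xi_0)|Z|^4]=O(h^4)$. There is a constant $C_0$ such that, for all $\tau,\delta>0$,
\begin{equation}\label{eq:nojump}
\limsup\E\big[\chi(\xi_0);\,|Z|\ge\delta h\big]\le C_0\tau^2/\delta^4 .
\end{equation}
\end{prop}

\begin{proof}
Let $W$ be quartic, write $F=\chi W=\sum_{l\le n}g_l(x)\phi_l(y)$, and put
\[
\mathcal I=\E\big[\bar F(Y_0,Y_t)-\bar F(Y_0,Y_0)\big]=\sum_l\langle g_l,(S_t-I)R\phi_l\rangle .
\]
Since $\cL_yF=6\chi(x)\sum_qa_{qq}(x)(y_q-x_q)^2+O(|y-x|^3)$,
\begin{equation}\label{eq:V}
-\sum_l\lambda_l\langle g_l,R\phi_l\rangle=V+O(h^3),\qquad V:=6\sum_q\E\big[\chi(\xi_0)a_{qq}(\xi_0)v_q(Y_0)\big]=O(h^2).
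\end{equation}

\emph{Step 1: the bound on $M$.} We claim that
\begin{equation}\label{eq:adj}
\|(S_t^*-I)g_l\|_{L^2(\bar\nu)}\le C(h^2+\sqrt M).
\end{equation}
On the states with $x_i\in B$, use the reversed form of \eqref{eq:local} for the function $g_l(y)$, together with $Rg_l=g_l+O(h^2)$. On the other states $g_l$ vanishes, and the squared norm is at most $\E[g_l(\xi_0)^2;\xi_t\notin B]$. This is at most $CM$, because $|g_l|\le C\chi$ and the support of $\chi$ is at positive distance from the complement of $B$.

By Lemma \ref{lem:modes}, $R\phi_l=\psi_l+O(h^2)$ in $L^2(\bar\nu)$. With \eqref{eq:V} and \eqref{eq:adj}, this gives $\mathcal I=tV+O(h^4+h^2\sqrt M)$. For $W=W_*$, Jensen's inequality gives $\mathcal I\ge cM-Ch^4$. Hence $M=O(h^4)$, and the right side of \eqref{eq:adj} is $O(h^2)$.

\emph{Step 2: evaluation of $\mathcal I$ from the slow modes.} Write $R\phi_l=\psi_l-Ru_l+r_l$, where $r_l=o(h^2)$ in $L^2(\bar\nu)$. By \eqref{eq:adj}, $r_l$ contributes $o(h^4)$ to $\mathcal I$. By Lemma \ref{lem:modes}, and because $\eps^2=o(h^4)$,
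\begin{align*}
\langle g_l,(S_t-I)\psi_l\rangle={}&-t\lambda_l\langle g_l,R\phi_l\rangle-t\lambda_l\int g_lu_l\rho\\
&+\Big(\frac{t^2\lambda_l^2}2+\frac{tA_{ll}}\Delta-t\eta1_{\{l\ge1\}}\Big)F_{ll}+o(h^4).
\end{align*}
For each $k$, \eqref{eq:star} gives $\langle g_l,(S_t-I)R\phi_k\rangle=-t\lambda_kF_{kl}+o(h^2)$. By \eqref{eq:adj}, this quantity is bounded by $Ch^2\|\phi_k\|_\infty$ uniformly in $k$. Dominated convergence in \eqref{eq:ul} yields
\[
\langle g_l,(S_t-I)Ru_l\rangle=t\int g_l(\cL u_l)\rho+o(h^4).
\]
We now sum over $l$ and use the identities
\begin{gather*}
\int g_l\big[(-\cL-\lambda_l)u_l\big]\rho=\sum_{k\ne l}\Psi(\lambda_k-\lambda_l)F_{kl}A_{kl},\qquad \sum_lF_{ll}=\int F(x,x)\rho=0,\\
\sum_l\lambda_l^2F_{ll}=\int(\cL_y^2F)(x,x)\rho=6c_\chi,\qquad c_\chi:=\sum_q\int\chi a_{qq}^2\rho .
\end{gather*}
The result is
\begin{equation}\label{eq:I1}
\mathcal I=tV+3c_\chi t^2+t\Lambda(F)+o(h^4).
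\end{equation}

\emph{Step 3: a lower bound for $\mathcal I$ from the increments.} On $\Omega_0=\{|Z|\le h^{5/6}\}$ we have, uniformly,
\[
\bar F(Y_0,Y_t)=\chi(\xi_0)\big(U(Z)+\Xi\big)+o(h^4),
\]
where
\[
\Xi=\sum_q\big(6Z_q^2v_q(Y_t)+4Z_qv_q^{(3)}(Y_t)+v_q^{(4)}(Y_t)\big).
\]
Note that $|\Xi|\le C(h^2|Z|^2+h^4)$. Outside $\Omega_0$ we have $\bar F\ge0$ and $|\Xi|\le Ch^{1/3}|Z|^4$. By Step 1,
\[
\E\bar F(Y_0,Y_t)\ge\E[\chi(\xi_0)U(Z);\Omega_0]+\E[\chi(\xi_0)\Xi]-o(h^4).
\]
By \eqref{eq:third}, replacing $\chi(\xi_0)$ by $\chi(\xi_t)$ in the last expectation costs $o(h^4)$. We then condition on $Y_t$ and use the reversed form of \eqref{eq:moments}. The terms with $v^{(3)}_q$ contribute $O(h^5)$. By stationarity, those with $v^{(4)}_q$ contribute $\E\bar F(Y_0,Y_0)+O(h^5)$. Those with $v_q$ contribute
\[
tV+6\sum_q\E\big[\chi(\xi_t)v_q(Y_t)\big(v_q(Y_t)-v_q(Y_0)\big)\big]+o(h^4).
\]
Since $b(b-b')\ge(b^2-b'^2)/2$, stationarity bounds each expectation here from below by $\frac12\E[(\chi(\xi_0)-\chi(\xi_t))v_q(Y_0)^2]$, which is $O(h^5)$. Therefore
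\begin{equation}\label{eq:I2}
\mathcal I\ge\E[\chi(\xi_0)U(Z);\Omega_0]+tV-o(h^4).
\end{equation}

\emph{Step 4: comparison.} The term $tV$ cancels between \eqref{eq:I1} and \eqref{eq:I2}. Choose $W$ by Lemma \ref{lem:test}(c), let $m\to\infty$, and then let $\theta\to0$. This gives
\[
\limsup h^{-4}\,\E[\chi(\xi_0)U(Z);\Omega_0]\le3c_\chi\tau^2 .
\]
We have $U(z)\ge|z|^4/d$ and $\E[\chi(\xi_0);\Omega_0^c]\le Mh^{-10/3}\to0$. Markov's inequality now gives \eqref{eq:nojump} with $C_0=3dc_\chi$.
\end{proof}

\subsection{Counting the States}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:moments}, we can fix $\tau$ so large that $\E[\chi(\xi_0)|Z|^2]\ge2h^2$ for large $m$. Then $\E[\chi(\xi_0)|Z|^2;|Z|>h]\ge h^2$. The Cauchy--Schwarz inequality and the bound $M=O(h^4)$ give
\[
\E[\chi(\xi_0);|Z|>h]\ge p_0
\]
for some constant $p_0>0$.

Call state $i$ \emph{crowded} if more than $n$ indices $j$ satisfy $|x_j-x_i|\le h$. By (G2),
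\[
\sum_iw_i\,\#\{j:|x_j-x_i|\le h\}\le mAh^d=A .
\]
Since $\|\bar\nu-w\|\to0$, we can fix $n$ so that, for large $m$, $Y_0$ is crowded with probability at most $p_0/2$.

Suppose that $Y_0$ is not crowded and $|Z|>h$. The distances $|x_j-\xi_0|$ take at most $n$ values in $[0,h]$, one of which is zero. So they avoid an open subinterval of $[0,h]$ of length at least $h/n$. Divide $[0,t]$ into $J$ equal steps, where $J$ is fixed. In one of these steps, the distance from $\xi_0$ passes over that subinterval. This step has displacement at least $h/n$. It starts within distance $h$ of $\xi_0$, at a point where $\chi\ge\chi(\xi_0)-Ch$.

Sum over the steps, and use stationarity and \eqref{eq:nojump} with $\tau/J$ and $\delta=1/n$. Letting $m\to\infty$ gives
\[
p_0/2\le J\,C_0(\tau/J)^2n^4=C_0\tau^2n^4/J .
\]
This is false for large $J$, which is the required contradiction.
\end{proof}

\section{Diffusions with resetting}\label{sect:reset}

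In this section $D=(0,1)$, the bins have equal length $h=1/m$, and we use the binned grid. By Theorem \ref{thm:main}, $\cK_\eta\ge cm^{-4}$ as long as $\eta m^2$ stays bounded. Slightly above that range the barrier disappears.

\begin{thm}\label{thm:reset}
Let $d=1$, let Assumption \ref{asp:smooth} hold, and let the bins be equal. For every $m$ and every $0\le\eta\le1$ there is a rate matrix $\bQ$, reversible with respect to $w$, such that
\[
\cK_\eta(\bQ)\le Cm^2\exp\big(-c(\eta m^2)^{2/5}\big).
\]
The constants depend only on the diffusion and $\Delta$.
\end{thm}

\begin{remark}(Pseudo-counts)
Given counts from the diffusion without resetting, with margins $\bC_{i\cdot}$ and $\bC_{\cdot j}$, form the table
\[
e^{-\eta\Delta}\bC_{ij}+(1-e^{-\eta\Delta})\,\bC_{i\cdot}\bC_{\cdot j}/(N-1).
\]
This transformation involves no unknown parameter. It preserves the margins and is therefore invertible. Divided by $N$, the new table converges to $w_i\bP^\eta_{ij}$. For $\eta=m^{-2}(\ln m)^3$, a CTMC fits this limit to every polynomial order.
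\end{remark}

\subsection{Correcting the Generator}

We will modify a birth--death generator so that it matches the first $n$ modes. The modification has entries of both signs, and resetting supplies the margin that keeps the rates nonnegative. Fitting a generator to leading eigenpairs is proposed in \cite{CV06}, and a reset network is used to shift relaxation rates in \cite{Azn26}. Here the task is to bound the modification sharply in $n$. We first need a chain that is second order consistent up to the boundary.

\begin{lem}\label{lem:consistent}
For large $m$ there is a $w$-reversible birth--death rate matrix $\bQ^1$, whose rates are $1+O(h)$ times those of $\bQ^0$, with the following property. For every finite linear combination $f$ of the $\phi_k$,
\[
\|\bQ^1Rf-R\cL f\|_2\le Ch^2\|f\|_{H^4},\qquad \|\bQ^1Rf-R\cL f\|_\infty\le Ch^2\|f\|_{C^4}.
\]
\end{lem}

\begin{proof}
Let $J=\frac12\rho af'$. Then $J'=\rho\cL f$, so $w_iR\cL f(i)=J(b_i)-J(b_{i-1})$. Integration by parts shows that the discrete flux is an average of $J$:
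\[
\bar J_i:=\frac{Rf(i+1)-Rf(i)}{r_i}=\frac1{r_i}\int JH_i\,d\mathfrak s .
\]
In the variable $u=(x-b_i)/h\in[-1,1]$, the averaging measure has density $1-|u|+hg(b_i,u)+O(h^2)$, with $g$ smooth in its first argument. Its first two moments about $b_i$ are thus $h^2\alpha(b_i)+O(h^3)$ and $h^2/6+O(h^3)$, for a smooth function $\alpha$ on $[0,1]$. By Taylor's formula,
\[
\bar J_i=J(b_i)+h^2\big(\alpha J'+\tfrac1{12}J''\big)(b_i)+O(e_i),\qquad e_i=h^3\|J\|_{C^2}+h^2\int_{|x-b_i|\le h}|J'''| .
\]

At each endpoint $z\in\{0,1\}$, both $f'$ and $(\cL f)'$ vanish. There we have $J=0$ and $\alpha J'+J''/12=k_zJ'$, where $k_z=\alpha(z)+\rho'(z)/(12\rho(z))$. Put $\omega(x)=k_0/x+k_1/(x-1)$. Define $\bQ^1$ by multiplying both rates across $b_i$ by $1-h^2\omega(b_i)$, which is $1+O(h)$. The flux becomes
\[
J(b_i)+h^2\Theta(b_i)+O(e_i),\qquad \Theta=\alpha J'+\tfrac1{12}J''-\omega J .
\]
Since $\Theta$ vanishes at both endpoints, this formula also covers the zero fluxes at $b_0$ and $b_m$. Moreover $|\Theta'|\le C\|J\|_{C^2}+|J'''|$. Taking differences and dividing by $w_i\asymp h$, we obtain
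\[
|\bQ^1Rf-R\cL f|(i)\le Ch^2\|J\|_{C^2}+Ch\int_{|x-b_i|\le2h}|J'''| .
\]
Both estimates follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reset}]
Let $n=\lfloor c_0(\eta m^2)^{1/5}\rfloor$, where $c_0\le1$ is chosen below. Suppose for now that $n\ge1$ and $m$ is large. Define $\Phi:\mathbb R^n\to L^2(w)$ by $\Phi z=R\sum_{k=1}^nz_k\phi_k$. Put $L_n=-\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ and $\Gamma=e^{\Delta L_n}$.

If $f=\sum_kz_k\phi_k$ with $|z|=1$, then \eqref{eq:standard} and the inequality $\|g\|_\infty^2\le C\|g\|_{L^2}\|g\|_{H^1}$ give $\|f\|_{H^r}\le Cn^r$ and $\|f\|_{C^r}\le Cn^{r+1/2}$ for $r\le4$. Write $\|\cdot\|_{2\to\infty}$ for the operator norm from $\mathbb R^n$ to $L^\infty$. Lemma \ref{lem:consistent} yields
\begin{equation}\label{eq:Phi}
\|\Phi\|_{2\to\infty}\le Cn^{1/2},\quad\|\bQ^1\Phi-\Phi L_n\|_\op\le Ch^2n^4,\quad\|\bQ^1\Phi-\Phi L_n\|_{2\to\infty}\le Ch^2n^{9/2}.
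\end{equation}
By the Poincar\'e inequality on each bin, $\|\Phi^*\Phi-I\|_\op\le Ch^2n^2$, which is small. So $\Phi^*\Phi=e^{2B}$ with $B$ symmetric and $\|B\|_\op\le Ch^2n^2$. The map $\hat\Phi=\Phi e^{-B}$ is an isometry.

\emph{The logarithm of the slow part.} Let $\Gamma_s=e^{sB}\Gamma e^{sB}$ for $0\le s\le1$. Its spectrum lies in $[\gamma_n/2,2]$. With $N_r=\Gamma_s(\Gamma_s+r)^{-1}$,
\begin{align*}
\frac d{ds}\ln\Gamma_s&=\int_0^\infty(\Gamma_s+r)^{-1}(B\Gamma_s+\Gamma_sB)(\Gamma_s+r)^{-1}dr\\
&=\int_0^\infty\big[(I-N_r)BN_r+N_rB(I-N_r)\big]\frac{dr}r .
\end{align*}
We have $\|N_r\|_\op\le\min(1,2/r)$ and $\|I-N_r\|_\op\le\min(1,2r/\gamma_n)$. The derivative therefore has norm at most $2\|B\|_\op(2+\ln(4/\gamma_n))\le Ch^2n^4$. So $\hat L=\Delta^{-1}\ln\Gamma_1$ satisfies
\[
\|\hat L-L_n\|_\op\le Ch^2n^4,\qquad \hat\Phi e^{\Delta\hat L}\hat\Phi^*=\Phi\Gamma\Phi^* .
\]
By \eqref{eq:Phi}, the residual
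\[
\cR=\hat\Phi\hat L-\bQ^1\hat\Phi=\Phi\big(e^{-B}\hat L-L_ne^{-B}\big)-(\bQ^1\Phi-\Phi L_n)e^{-B}
\]
has $\|\cR\|_\op\le Ch^2n^4$ and $\|\cR\|_{2\to\infty}\le Ch^2n^{9/2}$.

\emph{The rate matrix.} Let $E=\hat\Phi\hat\Phi^*$, and define
\begin{equation}\label{eq:Qreset}
\tilde\bQ=\hat\Phi\hat L\hat\Phi^*+(I-E)\bQ^1(I-E),\qquad \bQ=\tilde\bQ+\eta(\1w-I).
\end{equation}
The range of $\Phi$ consists of functions of mean zero. Hence both matrices annihilate constants, and both are self-adjoint in $L^2(w)$. Direct expansion gives
\[
\tilde\bQ-\bQ^1=\cR\hat\Phi^*+\hat\Phi\cR^*-\hat\Phi(\hat\Phi^*\cR)\hat\Phi^* .
\]
The $(i,j)$ entry of a product $V_1V_2^*$ is bounded by $w_j\|V_1\|_{2\to\infty}\|V_2\|_{2\to\infty}$. So
\[
|\tilde\bQ_{ij}-\bQ^1_{ij}|\le Ch^2n^5w_j\le\eta w_j
\]
if $c_0$ is small. Thus $\bQ$ is a rate matrix.

\emph{The error.} The matrices $\bT$ and $\bP^\eta$ agree on constants. On functions of mean zero,
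\[
e^{\eta\Delta}(\bT-\bP^\eta)=e^{\Delta\tilde\bQ}(I-E)-\sum_{k>n}\gamma_kR\phi_k\otimes R\phi_k .
\]
The sum has norm at most $\gamma_{n+1}$. A step function $f$ with mean zero and $Ef=0$ is orthogonal to $\phi_0,\dots,\phi_n$. By \eqref{eq:green}, $\langle f,G_mf\rangle\le(\lambda_{n+1}^{-1}+Ch^2)\|f\|_2^2$, with inner products in $L^2(w)$. The Cauchy--Schwarz inequality then gives, for $f\ne0$,
\[
\langle f,-\bQ^1f\rangle\ge\tfrac12\langle f,-\bQ^0f\rangle\ge\frac{\|f\|_2^4}{2\langle f,G_mf\rangle}\ge cn^2\|f\|_2^2 .
\]
It follows that $\|\bT-\bP^\eta\|_\op\le2e^{-cn^2}$, and so $|\bT_{ij}/w_j-\kappa^\eta_{ij}|\le Cme^{-cn^2}$. If this is at most $\kappa_-/2$, the theorem follows from \eqref{eq:div}.

In all remaining cases, $m^2\exp(-c(\eta m^2)^{2/5})$ is bounded below, provided that $c$ is small. It then suffices to take $\bQ=\1w-I$, for which $\cK_\eta\le\ln(\kappa_+/(1-e^{-\Delta}))$.
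\end{proof}

\subsection{Example: Brownian Motion}

The exponent $2/5$ in Theorem \ref{thm:reset} cannot be increased.

\begin{thm}\label{thm:BM}
Let $X_t$ be standard Brownian motion reflected in $[0,1]$, with equal bins. There is a constant $C$, depending only on $\Delta$, such that for large $m$, every $0\le\eta\le1$ and every rate matrix $\bQ$,
\[
\cK_\eta(\bQ)\ge m^{-C}\exp\big(-C(\eta m^2)^{2/5}\big).
\]
Consequently, for fixed $\eta\in(0,1]$, we have $-\ln\inf_\bQ\cK_\eta(\bQ)\asymp m^{4/5}$ as $m\to\infty$.
\end{thm}

\begin{proof}
Here $\phi_k=\sqrt2\cos(k\pi x)$ for $k\ge1$, $\lambda_k=k^2\pi^2/2$ and $x_i=(i-\frac12)h$. The vectors $e_k(i)=\cos(k\pi x_i)$, $0\le k<m$, form an orthogonal eigenbasis of $\bP^\eta$. For $k\ge1$ the eigenvalue is
\[
\gamma_k'=e^{-\eta\Delta}\sum_{j\in k+2m\mathbb Z}e^{-\Delta j^2\pi^2/2}\Big(\frac{\sin(j\pi h/2)}{j\pi h/2}\Big)^2 .
\]
Let $b=1+h^2/(6\Delta)$, which is the variance inflation given by Sheppard's correction. For $1\le k\le m/2$,
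\[
-\Delta^{-1}\ln\gamma_k'=\eta+b\lambda_k+O(k^4h^4).
\]

Put $n=\lceil C_1(1+\eta m^2)^{1/5}\rceil$, with $C_1$ to be chosen. For large $m$ we have $4n<m/2$, and each $\gamma_k'$ with $k\le4n$ is at distance at least $e^{-Cn^2}$ from zero and from the other eigenvalues.

Suppose that $\cK_\eta(\bQ)\le m^{-C_2}e^{-C_2n^2}$. By \eqref{eq:div}, $\|\bT-\bP^\eta\|_\op^2\le4m\cK_\eta(\bQ)$. If $C_2$ is large, it follows that for each $1\le k\le4n$ the matrix $\bT$ has a simple real eigenvalue $\gamma'_k(1+O(h^{12}))$, with a real eigenvector that is uniformly within $h^{12}$ of $e_k$. Since $\bQ$ is real and commutes with $\bT$, this is also an eigenvector of $\bQ$, with a real eigenvalue.

The rate matrix $\hat\bQ=h^{-8}(\exp(h^8\bQ)-I)$ has norm at most $2h^{-8}$ on $L^\infty$. Therefore
\[
\hat\bQ e_k=-(\eta+b\lambda_k)e_k+O(k^4h^4)
\]
uniformly. For every cosine polynomial $f$ of degree at most $4n$, we conclude that
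\begin{equation}\label{eq:cos}
\sum_j\hat\bQ_{ij}f(x_j)=\frac b2f''(x_i)+\eta\Big(\int_0^1f-f(x_i)\Big)+O\Big(h^4n^5\int_0^1|f|\Big).
\end{equation}

Choose $x_i$ nearest to $1/2$. Let $u(y)=\cos\pi y-\cos\pi x_i$, so that $|u(y)|\asymp|y-x_i|$ on $[0,1]$. Using a Jackson kernel, put
\[
g(y)=J_n(y-x_i)+J_n(y+x_i),\qquad J_n(z)=\Big(\frac{\sin(n\pi z/2)}{n\sin(\pi z/2)}\Big)^6 .
\]
Then $u^2g$ and $u^4g$ are nonnegative cosine polynomials of degree at most $4n$ that vanish at $x_i$. We have $g(x_i)\ge1$, $\int u^2g\le Cn^{-3}$ and $\int u^4g\le Cn^{-5}$. For large $m$, \eqref{eq:cos} gives
\[
\sum_{j\ne i}\hat\bQ_{ij}(u^2g)(x_j)\ge c,\qquad \sum_{j\ne i}\hat\bQ_{ij}(u^4g)(x_j)\le C\eta n^{-5}+Ch^4,
\]
with constants independent of $C_1$. But $u(x_j)^2\ge ch^2$ for $j\ne i$. Hence $ch^2\le CC_1^{-5}h^2+Ch^4$, which is false when $C_1$ and $m$ are large. This proves the lower bound. The last assertion follows by combining it with Theorem \ref{thm:reset}.
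\end{proof}

\section{Conclusion}\label{sect:conclusion}

For smooth reflected scalar diffusions on interval bins of comparable size, a birth--death chain already attains the best order of likelihood accuracy available to any time-homogeneous CTMC. Under Assumptions \ref{asp:smooth} and \ref{asp:simple}, and with bins of diameter $O(m^{-1/d})$, the loss per observation in dimension $d$ is at least of order $m^{-4/d}$. In the scalar case with equal bins, the resetting rate needed to remove the barrier is $m^{-2}$ up to logarithmic factors.

These results concern the fit of the transition law at a fixed $\Delta$. They do not give a lower bound for the bias of a parameter estimate, which may be reduced by other means. The constant in Theorem \ref{thm:main} is not explicit, and its dependence on $\Delta$ remains to be found. We also do not know whether the theorem holds for repeated eigenvalues when $d\ge2$. In that case the slow eigenvalues of $\bQ$ may differ from those of $\cL$ by multiples of $2\pi i/\Delta$, and the proof of Lemma \ref{lem:modes} does not apply.

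\end{document}
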